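# Unbounded Channels Have No Sound Rules: A Proof by Leading Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

A Datalog rule is *sound* for a graph neural network (GNN) if, whatever the input, the network predicts everything that the rule derives. Morris, Tena Cucala, Cuenca Grau, and Horrocks showed that trained R-GCN models can have no sound rules at all. Their conclusion rests on a theorem stating that an *unbounded* output channel of a GNN with sum aggregation admits no sound rule. In this paper, we give a short, self-contained proof of that theorem in full generality. We use a different counterexample, on which the quantity that defines unboundedness is the leading coefficient of the input to the final activation. Biases, self-connections, and the body of the rule all fall into a single error term, so the distance argument, layerwise thresholds, and sign analysis of the original proof are no longer needed. The same argument covers softplus and GELU activations.

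## 1 Introduction

Knowledge graphs record information as unary and binary facts, and GNNs such as R-GCN (Schlichtkrull et al. 2018) are a standard tool for predicting the facts that they lack. Since the predictions come from numerical computations, it is natural to ask whether they can also be justified by logical rules.

Positive answers are known when weights are non-negative. With suitable activations, such GNNs can be described exactly in Datalog under max or max-sum aggregation (Tena Cucala et al. 2022; 2023), and their sound rules have also been studied under mean aggregation (Morris and Horrocks 2025). For unrestricted weights, however, Morris et al. (2024) obtained a negative answer. They introduced a condition on the weights, called *unboundedness* of an output channel, and proved that it excludes every sound rule for that channel (their Theorem 10). All output channels of the conventionally trained models in their experiments met this condition.

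To our knowledge, theirs is the only proof of the theorem so far. It attaches a path ending in $d$ leaves to the body of the rule and computes the labels along the path exactly. This takes three ingredients:

1. a distance argument that identifies the labels which do not depend on $d$;
2. thresholds $d_1\le\dots\le d_L$, one per layer, beyond which the terms involving $d$ outweigh the others;
3. offset vectors, defined and verified by a three-way case analysis on signs, which express each hidden label along the path as an affine function of $d$.

**Our Contribution.** We prove the theorem without any of these ingredients. Our counterexample has $d$ vertices at every added level, with consecutive levels fully connected. The signal of interest then gains a factor of $d$ in each layer, which is the fastest rate at which any label can grow. Everything that misses one such factor is negligible, so we need to know neither its value nor whether it depends on $d$. We then note that the argument applies to further activation functions and gives an explicit value for $d$.

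The plan of grounding the rule and attaching a growing graph along the witnessing colours is due to Morris et al. (2024). Our other tools also have precedents. Rosenbluth, Tönshoff, and Grohe (2023) use a root above two fully connected levels, together with a piecewise polynomial analysis, to separate aggregation functions. Growth bounds on GNN labels are standard (see, e.g., Grohe 2024). It is folklore that the biases of a ReLU network become negligible on large inputs; Dirksen et al. (2025) use a quantitative form of this idea. Our proof does not rely on any result from these works.

## 2 Background

We work in the setting of Morris et al. (2024).

**Datalog.** The signature has unary predicates $U_1,\dots,U_\delta$ and a binary predicate $R^c$ for each $c$ in a finite set $\mathrm{Col}$ of colours. Terms are variables or constants, and there are infinitely many of each. A *dataset* is a finite set of variable-free atoms, called *facts*. A *rule* $r$ has the form $B_1\wedge\dots\wedge B_m\to H$, where the head $H$ is an atom and each $B_i$ is either an atom or an inequality between two different terms. Each of its variables must appear in an atom of the body. We write $T_r(D)$ for the set of instances of $H$ under substitutions that make the body true in $D$; a ground inequality is true when its two constants differ.

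**Graphs.** We identify a dataset with its canonical encoding as a graph. The vertices are the constants occurring in it, and each fact $R^c(v,u)$ is an edge $(v,u)\in E^c$. The initial label $\mathbf v_0\in\{0,1\}^\delta$ of a vertex $v$ has $\mathbf v_0[k]=1$ exactly when $U_k(v)$ is in the dataset.

**Graph Neural Networks.** A *sum-GNN* $\mathcal N$ with $L\ge1$ layers computes, for each vertex $v$ and each $1\le\ell\le L$, the label

$$
\mathbf v_\ell=\sigma_\ell\Big(\mathbf b_\ell+\mathbf A_\ell\mathbf v_{\ell-1}+\sum_{c\in\mathrm{Col}}\ \sum_{(v,u)\in E^c}\mathbf B^c_\ell\,\mathbf u_{\ell-1}\Big). \tag{1}
$$

Here $\mathbf b_\ell\in\mathbb R^{\delta_\ell}$ and $\mathbf A_\ell,\mathbf B_\ell^c\in\mathbb R^{\delta_\ell\times\delta_{\ell-1}}$ are arbitrary, and $\delta_0=\delta_L=\delta$. Each activation $\sigma_\ell:\mathbb R\to\mathbb R_{\ge0}$ is non-decreasing and acts entrywise; an example is $\mathrm{ReLU}(x)=\max(x,0)$. The coordinates of a label are called *channels*. Equation (1) aggregates over outgoing edges. Under the opposite convention, one reverses the edges added in Section 3 and counts incoming edges instead.

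**Soundness.** The network comes with a threshold $t\in\mathbb R$. Its output $T_{\mathcal N}(D)$ contains $U_p(v)$ exactly when $v$ is a vertex of $D$ with $\mathbf v_L[p]\ge t$. A rule $r$ is *sound* for $\mathcal N$ if $T_r(D)\subseteq T_{\mathcal N}(D)$ for all datasets $D$.

## 3 Refuting Rules by Leading Terms

In this section, we first recall unbounded channels and prove that they have no sound rules. We then record two by-products of the proof.

### 3.1 Unbounded Channels

To see the idea, consider a two-layer network with one colour $c$, one channel per layer, $\sigma_1=\mathrm{ReLU}$, and

$$
(\mathbf b_1,\mathbf A_1,\mathbf B_1^c)=(-3,4,1),\qquad (\mathbf b_2,\mathbf A_2,\mathbf B_2^c)=(10,5,-1).
$$

Starting from the dataset $\{U_1(a)\}$, connect $a$ to $d\ge3$ new vertices with initial label $0$. Then connect each of these to the same $d$ further vertices with initial label $1$. The argument of $\sigma_2$ at $a$ is now $-d^2+3d+15$. The biases, the matrices $\mathbf A_\ell$, and the original fact affect only the lower-order terms. The leading coefficient is $\mathbf B_2^c\,\mathrm{ReLU}(\mathbf B_1^c\cdot 1)=-1$, and the following definition asks for such a coefficient to be negative.

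**Definition 1** (Morris et al. 2024, Definition 9). An output channel $p$ is *unbounded* if, for some $\mathbf y_0\in\{0,1\}^\delta$ and $c_1,\dots,c_L\in\mathrm{Col}$, the vectors

$$
\mathbf y_\ell=\mathrm{ReLU}(\mathbf B_\ell^{c_\ell}\mathbf y_{\ell-1})\qquad(1\le\ell<L)
$$

satisfy $(\mathbf B_L^{c_L}\mathbf y_{L-1})[p]<0$.

**Theorem 2** (Morris et al. 2024, Theorem 10). *Let $\mathcal N$ be a sum-GNN with $\sigma_\ell=\mathrm{ReLU}$ for all $\ell<L$, and suppose that $\sigma_L(\tau)<t$ for some $\tau\in\mathbb R$. If channel $p$ is unbounded, then no rule with head predicate $U_p$ is sound for $\mathcal N$.*

*Proof.* Take such a rule $r$ and replace its variables by distinct constants not occurring in $r$. The body atoms become a dataset $D$, the inequalities become true, and the head becomes a fact $U_p(a)$. Thus $r$ derives $U_p(a)$ on every dataset containing $D$, and it suffices to find one on which $\mathcal N$ does not.

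Fix $\mathbf y_\ell$ and $c_\ell$ as in Definition 1. For $d\ge1$, let $V_0,\dots,V_{L-1}$ be disjoint sets of $d$ fresh constants each, let $V_L=\{a\}$, and put

$$
\begin{aligned}
D_d=D&\cup\{R^{c_\ell}(v,u)\mid 1\le\ell\le L,\ v\in V_\ell,\ u\in V_{\ell-1}\}\\
&\cup\{U_k(u)\mid u\in V_0,\ \mathbf y_0[k]=1\}.
\end{aligned}
$$

We apply $\mathcal N$ to $D_d$ and let $d\to\infty$. The constants hidden by $O(\cdot)$ depend only on $\mathcal N$ and $D$.

Initial labels are Boolean, every vertex has at most $d+|D|$ outgoing edges, and $|\mathrm{ReLU}(x)|\le|x|$. Induction on (1) therefore gives

$$
\mathbf v_\ell=O(d^\ell)\qquad\text{for every vertex $v$ and every } 0\le\ell<L. \tag{2}
$$

By symmetry, the vertices of $V_\ell$ share a label $\mathbf x_\ell$ in layer $\ell$, and $\mathbf x_0=\mathbf y_0$. Consider (1) at a vertex of $V_\ell$, where $\ell\ge1$. Each of its $d$ edges into $V_{\ell-1}$ contributes $\mathbf B_\ell^{c_\ell}\mathbf x_{\ell-1}$. At most $|D|+2$ summands remain, and each is $O(d^{\ell-1})$ by (2). Hence

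$$
\mathbf x_\ell=\sigma_\ell\big(d\,\mathbf B_\ell^{c_\ell}\mathbf x_{\ell-1}+O(d^{\ell-1})\big)\qquad(1\le\ell\le L). \tag{3}
$$

ReLU is continuous and commutes with multiplication by positive numbers. So, successively for $\ell=1,\dots,L-1$,

$$
\frac{\mathbf x_\ell}{d^\ell}
=\mathrm{ReLU}\Big(\mathbf B_\ell^{c_\ell}\frac{\mathbf x_{\ell-1}}{d^{\ell-1}}+O(1/d)\Big)
\longrightarrow \mathrm{ReLU}(\mathbf B_\ell^{c_\ell}\mathbf y_{\ell-1})=\mathbf y_\ell. \tag{4}
$$

For $\ell=L$, entry $p$ of the argument of $\sigma_L$ in (3), divided by $d^L$, thus tends to $(\mathbf B_L^{c_L}\mathbf y_{L-1})[p]<0$. For large $d$, this entry is below $\tau$. Then $\mathbf x_L[p]\le\sigma_L(\tau)<t$, and so $U_p(a)\notin T_{\mathcal N}(D_d)$. ∎

Note that the proof covers networks with a single layer, as well as rules with constants, inequalities, or an empty body.

### 3.2 Other Activations and Explicit Counterexamples

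The original proof needs labels to be exactly affine in $d$ for large $d$, which fails for smooth approximations of ReLU. Leading terms, in contrast, are unaffected by bounded errors. In the next statement, the hidden activations need not be monotone or non-negative, and Definition 1 is unchanged.

**Proposition 3.** *Theorem 2 still holds if, for $\ell<L$, we require only that $\sigma_\ell-\mathrm{ReLU}$ is bounded.*

*Proof.* Each application of a hidden activation equals an application of ReLU plus $O(1)$. Hence (2) and (3) remain valid. The middle expression in (4) gains a summand $O(d^{-\ell})$, which does not change the limit. ∎

This includes softplus, $\ln(1+e^x)$, which is within $\ln 2$ of ReLU. It also includes GELU, $x\Phi(x)$ with $\Phi$ the standard normal distribution function, whose distance from ReLU is the bounded function $|x|\Phi(-|x|)$.

We conclude this section by observing that the limit can be replaced by an explicit choice of $d$; the calculation is in Appendix A. Let $\|\cdot\|$ denote the maximum norm on vectors and the operator norm that it induces on matrices.

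**Proposition 4.** *In the setting of Theorem 2 and its proof, let $M\ge1$ bound the norms of all biases and weight matrices, let $n=|D|+2$, and let $\gamma=-(\mathbf B_L^{c_L}\mathbf y_{L-1})[p]$. Then $U_p(a)\notin T_{\mathcal N}(D_d)$ for every integer*

$$
d\ge\frac{4LnM^L+2|\tau|}{\gamma}.
$$

## 4 Conclusion

We have reproved the theorem of Morris et al. (2024) on unbounded channels using one growth bound and one limit. The proof also explains the form of their definition: its vectors are the leading coefficients of the labels on a graph with fully connected levels, which is why biases and self-connections do not appear in it.

The approach has two limitations. First, our construction adds $(L-1)d^2+d$ edges, whereas the original one adds a number linear in its parameter. Second, like the original theorem, it concerns the canonical encoding and provides only a sufficient condition for the absence of sound rules. A question for future work is whether the lower-order terms give a useful test for channels whose leading coefficients all vanish.

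## A Full Proof of Proposition 4

Put $K=M(d+n)$. On $D_d$, the argument of $\sigma_\ell$ in (1) has at most $d+n$ summands. By induction, $\|\mathbf v_\ell\|\le K^\ell$ for all vertices $v$ and all $0\le\ell<L$.

For $1\le\ell\le L$, let $\mathbf z_\ell$ be the argument of $\sigma_\ell$ at a vertex of $V_\ell$, and let

$$
e_\ell=\|\mathbf z_\ell-d^\ell\,\mathbf B_\ell^{c_\ell}\mathbf y_{\ell-1}\|,\qquad e_0=0.
$$

Since ReLU is $1$-Lipschitz and commutes with positive scaling, $\|\mathbf x_\ell-d^\ell\mathbf y_\ell\|\le e_\ell$ for $0\le\ell<L$. Splitting the summands as in (3) gives

$$
e_\ell\le Md\,e_{\ell-1}+MnK^{\ell-1},
$$

and hence $e_\ell\le K^\ell-(Md)^\ell$ by induction.

Definition 1 gives $0<\gamma\le M^L$, so the assumption on $d$ implies $Ln/d\le1$. Using $\exp(s)-1\le2s$ for $0\le s\le1$, we obtain

$$
e_L\le (Md)^L\big((1+n/d)^L-1\big)\le(Md)^L\,\frac{2Ln}{d}\le\frac{\gamma d^L}{2}.
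$$

Therefore $\mathbf z_L[p]\le-\gamma d^L/2\le-\gamma d/2\le-|\tau|\le\tau$. It follows that $\mathbf x_L[p]\le\sigma_L(\tau)<t$, and so $U_p(a)\notin T_{\mathcal N}(D_d)$. ∎
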